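# BEATING LAPLACE: HOW WIDE A SOFTMAX READOUT MUST BE ON CONSTRAINED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax readout on transition counts was recently shown to represent the Bayes predictor for two-state Markov chains with a prescribed stationary distribution, at a width that must grow linearly with the horizon $T$. We ask how wide such a readout has to be before it predicts better than Laplacian smoothing. For $n$ states and a bounded prior density, the answer is a sharp threshold at width
$$\frac{(n-1)^2+1}{4\pi^2}\,\log^2T .$$
At $\kappa<1$ times this width, the best cumulative excess loss is $T^{1-\sqrt\kappa+o(1)}$, polynomially worse than Laplacian smoothing. At $\kappa>1$ times this width, a readout closes all but a vanishing fraction of the gap to the Bayes predictor. The leading cost is that of dividing the counts by the position, and combining rows costs only a lower-order term. Polylogarithmic width still suffices when all node values must be stochastic matrices. In contrast, a readout that performs Bayesian inference over its nodes needs width $\Omega((T/\log T)^{(n-1)^2/2})$ merely to match Laplacian smoothing.

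## 1 INTRODUCTION

For Markov chains with independent Dirichlet rows, the optimal in-context predictor is Laplacian smoothing, and one Mamba layer can compute it (Bondaschi et al., 2026). Anonymous (2026) showed that prescribing the stationary distribution makes this predictor suboptimal. The transition counts remain sufficient, so only the readout has to change. That paper represents the new Bayes predictor by a softmax average over quadrature nodes. It proves that width $\Theta(T)$ is necessary and sufficient for two states and the uniform prior, and it describes an extension of width $O(T^{(n-1)^2})$ for $n$ states.

These widths buy exact agreement on every sequence. The reason to change the readout, however, is a gain of about $\frac{n-1}2\log T$ in expected cumulative loss. Exact representation does not tell us at what width this gain first appears, or how it grows with the width.

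We show that the whole gain appears at once, at a width exponentially smaller than $T$. Our results are the following.

- **A lower bound for all softmax readouts (Section 3.1, Theorem 1).** The excess loss decays at best root-exponentially in the width, whatever the size or sign of the parameters.
- **A sharp threshold (Sections 3.2 and 3.3, Theorem 2 and Corollary 1).** A construction attains the same exponent, including its constant. To leading order, matching Laplacian smoothing and closing 99% of the gap require the same width.
- **A separation from Bayesian readouts (Section 4, Theorem 3 and Proposition 1).** Averages of polylogarithmically many stochastic matrices close the gap. Polynomially many are needed if the weights are posterior probabilities.

**Related work.** Root-exponential rates originate in rational approximation (Newman, 1964; Stahl, 2003). Exponential sums for negative powers were studied by Braess & Hackbusch (2005) and Beylkin & Monzón (2010). Darrow (2026) determined their sharp exponent, and our Lemma A.0.4(a) is a weighted form of his quadrature. These results concern uniform approximation by scalar exponential sums. A readout is a ratio of multivariate sums with an arbitrary positive denominator, and its loss is an average over lattice points. Usami et al. (2026) bound the width of such ratios for a sum of sigmoids, under exact representation or uniform approximation on an unbounded domain.

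Efficient estimation of chains with constrained marginals is treated by Penev et al. (2004), and minimax prediction with a known stationary law by Chen & Ma (2026). Neither restricts the readout. Our Lemma A.0.3 is a polynomial version of the classical one-step efficient correction. Our lower bound combines the classical Hankel rank argument with the Schur product theorem and the positive definite matrices of Kwong (1989), which we analyze by the Fourier method of Bhatia & Parthasarathy (2000).

## 2 PROBLEM SETUP

### 2.1 Constrained Markov chains

Fix $n\ge2$ and a distribution $\pi^*$ on $\{0,\dots,n-1\}$. The symbol $\pi$ without a star is the circle constant, and logarithms are natural. Let $\mathcal C$ be the polytope of stochastic matrices $P$ with $\pi^*P=\pi^*$. Its direction space and dimension are
$$\mathcal V=\{A: A\mathbf 1=0,\ \pi^*A=0\},\qquad d=(n-1)^2 .$$
We draw $P$ from a prior on $\mathcal C$ and run the chain from $X_1\sim\pi^*$. The matrix $N_t$ counts the transitions in $X_1,\dots,X_t$. We use the following assumptions.

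- (A1) Every entry of $\pi^*$ is positive.
- (A2) The prior has a density on $\mathcal C$ that is bounded away from zero on some nonempty relatively open set.
- (A3) This density is bounded above.

The restricted Dirichlet$(\beta)$ priors of Anonymous (2026) satisfy (A2) for all $\beta>0$ and (A3) for $\beta\ge1$. The latter includes the uniform prior used in their estimation experiments.

**Risk.** Write $P_i$ for row $i$ of $P$. The cumulative loss of a predictor $f$ in excess of that of the true kernel is
$$R_T(f)=\sum_{t=1}^T\mathbb E\,D_{\rm KL}(P_{X_t}\,\|\,f_t).$$
The Bayes predictor $f^*$ minimizes $R_T$. Laplacian smoothing $f_\beta$ predicts $(N_{ij}+\beta)/(\sum_lN_{il}+n\beta)$ at state $i$, for a fixed $\beta>0$. As in Anonymous (2026), the **closed fraction** of $f$ is
$$\frac{R_T(f_\beta)-R_T(f)}{R_T(f_\beta)-R_T(f^*)} .$$

### 2.2 Softmax readouts

A **readout of width $L$** is a map
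$$F(N)=\frac1{D(N)}\sum_{g=1}^Le^{b_g+\langle a_g,N\rangle}V_g,\qquad D(N)=\sum_{g=1}^Le^{b_g+\langle a_g,N\rangle}.$$
The biases $b_g\in\mathbb R$ and slopes $a_g\in\mathbb R^{n\times n}$ are arbitrary. The node values $V_g$ are real $n\times n$ matrices with unit row sums. All parameters may depend on $T$.

The prediction at time $t$ is row $X_t$ of $F(N_t)$. Since node values may have negative entries, this row is clipped by Euclidean projection onto $\{y:\sum_jy_j=1,\ \min_jy_j\ge\gamma\}$, for a chosen $\gamma\in[0,T^{-2}]$. Let $R_T^*(L)$ be the infimum of $R_T$ over readouts of width at most $L$.

A readout is **stochastic** if every $V_g$ is a stochastic matrix and $\gamma=0$, so that no clipping occurs. It is **Bayesian** if, in addition, $V_g$ has positive entries and $a_g=\log V_g$ entrywise. Its softmax weights then form a posterior over the nodes. The two-state quadrature readout of Anonymous (2026) is Bayesian.

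## 3 THE WIDTH THRESHOLD

### 3.1 Lower bound for arbitrary readouts

**Theorem 1** (Root-exponential lower bound)**.** *Assume (A1) and (A2). There is $T_0$, depending only on $\pi^*$ and the prior, such that for all $T\ge T_0$ every readout $f$ of any width $L$ satisfies*
$$1+R_T(f)\ \ge\ \frac{T}{(\log T)^{17}}\,\exp\Big(-2\pi\sqrt{\frac L{d+1}}\Big).$$

**Remark.** The proof uses the shared stationary distribution. If two count matrices are typical for two kernels in $\mathcal C$, their sum is typical for a weighted average of those kernels. An accurate readout is therefore nearly determined on a table of pairwise sums. We turn such a table into a matrix of rank at most $L$ whose symmetric part is positive definite, whatever the denominator $D$ is. See Appendix A.1 for the proof.

### 3.2 Matching construction

Set
$$L_*(T)=\frac{d+1}{4\pi^2}\log^2T .$$

**Theorem 2** (Optimal risk at a given width)**.** *Assume (A1) to (A3), and let $L/L_*(T)\to\kappa\in(0,\infty)$ as $T\to\infty$.*

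*(i) If $\kappa<1$, then $R_T^*(L)=T^{1-\sqrt\kappa+o(1)}$.*

*(ii) If $\kappa>1$, then $R_T^*(L)=(\frac d2+o(1))\log T=(1+o(1))R_T(f^*)$.*

**Remark.** A polynomial of fixed degree in the normalized counts is already nearly optimal (Lemma A.0.3). The readout sees raw counts, so it has to divide by the position. Only the linear part of the polynomial needs an accurate division. This takes about $\log^2T/(4\pi^2)$ decay rates, with $d+1$ nodes for each. The remainder, which contains the optimal cross-row correction, is small on typical sequences and tolerates a crude division. See Appendix A.2 for the proof.

### 3.3 Closed fraction of the estimation gap

**Corollary 1** (All-or-nothing transition)**.** *Assume (A1) to (A3). For every fixed $c_0\in[0,1)$, the least width of a readout with closed fraction at least $c_0$ is $(1+o(1))L_*(T)$.*

**Remark.** The case $c_0=0$ is the width needed to match Laplacian smoothing. The threshold depends on neither $\pi^*$, the prior, nor $\beta$. See Appendix A.3 for the proof.

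## 4 RESTRICTED READOUTS

### 4.1 Stochastic readouts

Theorem 2 uses cancellation between large node values. An exponential saving over exact representation is possible without it.

**Theorem 3** (Polylogarithmic width without cancellation)**.** *Assume (A1) and (A2). For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $T$, some stochastic readout of width at most $C_\varepsilon(\log T)^{2n^2}$ has closed fraction at least $1-\varepsilon$.*

**Remark.** This covers every Dirichlet parameter $\beta>0$. The softmax simulates races between exponential clocks whose rates are the smoothed counts. See Appendix A.4 for the proof.

### 4.2 Bayesian readouts

**Proposition 1** (Polynomial lower bound)**.** *Assume (A1) and (A2). There is $c>0$ such that every Bayesian readout of width $L$ satisfies $R_T(f)\ge cTL^{-2/d}-\log L$ for $T\ge2$. Hence $R_T(f)\le R_T(f_\beta)$ forces $L=\Omega((T/\log T)^{d/2})$.*

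**Remark.** Comparison with Theorem 3 shows that the polynomial cost comes from tying the slopes to the node values. Under the uniform prior on three states, matching Laplacian smoothing takes width about $0.127\log^2T$, while a Bayesian readout needs $\Omega(T^2/\log^2T)$. See Appendix A.5 for the proof.

## 5 CONCLUSION

The estimation gap closes at width $((n-1)^2+1)\log^2T/(4\pi^2)$, and narrower readouts are polynomially worse than Laplacian smoothing. A readout near this width can attain the Bayes risk to leading order, although its softmax weights cannot be a posterior over its nodes.

**Limitations.** The results are asymptotic in $T$ for fixed $n$ and do not address training. For unbounded prior densities, and for stochastic readouts, we place the required width only between orders $\log^2T$ and $(\log T)^{2n^2}$. The lower bound concerns one softmax on raw counts. It does not apply to architectures with a separate normalization step.

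## A PROOFS OF THEOREMS AND PROPOSITIONS

### A.0 Preliminary lemmas

Positive constants $c,C$ may change between lines. They do not depend on $t$, $T$, $P$ or the parameters of a readout. The norm $|\cdot|$ is Euclidean. Let $J$ be the all-ones matrix, and at time $t$ put
$$\tilde N=N_t+J,\quad s=t-1+n^2,\quad \theta=\tilde N/s,\quad \theta_i=\sum_j\theta_{ij},\quad z_i=\theta_i-\pi_i^*,\quad \hat P_{ij}=\theta_{ij}/\theta_i .$$
Thus $\theta$ lies in the simplex $\Theta$ of nonnegative matrices with total one. A function of $\theta$ with values in the stochastic matrices is identified with the predictor that outputs its row $X_t$.

The symbols $\mathbb E_P$ and $\|\cdot\|_q$ denote expectation and $L^q$ norm for a fixed kernel with positive entries. We write $\chi^2(p\|g)=\sum_j(p_j-g_j)^2/g_j\ge D_{\rm KL}(p\|g)$ and
$$\Phi=\min_{S}\ \max_{j\in S,\,l\notin S}P_{jl},$$
where $S$ ranges over nonempty proper sets of states. We generate the chain from independent lists. List $i$ consists of i.i.d. draws from $P_i$, and each visit to $i$ consumes its next entry.

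**Lemma A.0.1** (Transition counts)**.**

*(a) For $q\ge2$,*
$$\|z\|_q\le C_q\min\{1,(\Phi t)^{-1/2}\},\quad \|\theta_{ij}\|_q\le C_q(P_{ij}+1/t),\quad \|\theta_{ij}-\pi_i^*P_{ij}\|_q\le C_q(\Phi t)^{-1/2}.$$

*(b) For $T\ge2$,*
$$\sum_{t\le T}\mathbb E_P\chi^2(P_{X_t}\|\hat P_{X_t})\le C\log T,\qquad \sum_{t\le T}\mathbb E_P\frac{\mathbf 1\{X_t=i\}}{\hat P_{ij}}\le\frac{nT}{P_{ij}} .$$

*(c) For fixed $P$, $(X_t,\sqrt t(\hat P-P),\sqrt t z)$ converges in law to $(X,\xi,\zeta)$, where $X\sim\pi^*$ is independent of $(\xi,\zeta)$. The matrix $\xi$ is standard Gaussian on $\{A:A\mathbf 1=0\}$ for the norm $|A|_P^2=\sum_{ij}\pi_i^*A_{ij}^2/P_{ij}$. The vector $\zeta$ is the unique solution of $\zeta(I-P)=\pi^*\xi$ with sum zero.*

*Proof.* (a) Fix $i$. Let $u_j$ be the expected hitting time of $i$ from $j$, with $u_i=0$, and let $\tau=\max_ju_j\ge1$. Kac's formula gives $u-Pu=1-\mathbf 1_i/\pi_i^*$. By stationarity,
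$$\sum_{j,l}\pi_j^*P_{jl}(u_j-u_l)^2=2\sum_j\pi_j^*u_j\le2\tau .$$
Two consecutive values of $u$ differ by at least $\tau/n$, so the left side is at least $c\Phi\tau^2$. Hence $\tau\le C/\Phi$.

The process $\sum_{r<t}(1-\mathbf 1_i(X_r)/\pi_i^*)+u_{X_t}-u_{X_1}$ is a martingale that changes by at most $C\tau$ in any $\lceil\tau\rceil$ steps. For $t\ge\tau$, Azuma's inequality over such blocks bounds the $L^q$ norm of the sum by $C_q\sqrt{t\tau}$. For $t<\tau$ that bound is trivial. This proves the first estimate. The second holds because $N_{ij}$ is dominated by a $\mathrm{Bin}(t,P_{ij})$ variable. The third follows from the first, since $N_{ij}-P_{ij}\sum_lN_{il}$ is a martingale with bounded increments.

(b) At a visit to $i$ preceded by $m$ earlier visits, $\hat P_i$ is the add-one estimate from the first $m$ entries of list $i$. Each pair $(i,m)$ occurs at most once. We have $\mathbb E(1+\mathrm{Bin}(m,p))^{-1}\le1/((m+1)p)$. So this estimate has expected reciprocal entries at most $(m+n)/((m+1)P_{ij})$, and expected $\chi^2$ divergence at most $(n-1)/(m+1)$. Sum over $m<T$.

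(c) The limit $\xi$ is the central limit theorem for transition frequencies: the rows are asymptotically independent, with covariances $(\operatorname{diag}P_i-P_i^\top P_i)/\pi_i^*$ (Billingsley, 1961). Corresponding row and column sums of $\theta$ differ by at most $1/s$. Hence $(\pi^*+z)\hat P=\pi^*+z+O(1/s)$, which identifies $\zeta$. Deleting the last $\lfloor t^{1/4}\rfloor$ transitions does not change these limits, and the chain mixes during that time. This gives the independence. □

**Lemma A.0.2** (Baselines)**.** *Under (A1) and (A2),*
$$R_T(f^*)\ge\big(\tfrac d2-o(1)\big)\log T,\qquad \big(\tfrac{n(n-1)}2-o(1)\big)\log T\le R_T(f_\beta)\le C\log T .$$

*Proof.* We have $R_T(f^*)=I(P;X_1^{T+1})$. Let $E_\delta$ be the event that all entries of $P$ are at least $\delta$ and the prior density at $P$ is at most $1/\delta$. Given $E_\delta$, the differential entropy of $P$ is finite, and Lemma A.0.1(a) gives an estimator with mean squared error at most $C_\delta/T$. The Gaussian entropy bound yields $I(P;X_1^{T+1})\ge\mathbb P(E_\delta)(\frac d2\log T-C_\delta)$. Let $\delta\to0$.

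By Lemma A.0.1(c) and Fatou's lemma, $\liminf_t t\,\mathbb E D_{\rm KL}(P_{X_t}\|f_\beta)\ge n(n-1)/2$. After $m$ earlier visits to the current state, the entries of $f_\beta$ are at least $c$ times those of $\hat P_{X_t}$ and differ from them by at most $C/(m+1)$. Thus $\chi^2(P_{X_t}\|f_\beta)\le C\chi^2(P_{X_t}\|\hat P_{X_t})+C/(m+1)$, and part (b) gives the upper bound. □

For a stochastic matrix $Y$ and a matrix $h$ with entries in $[-\frac14,\frac14]$, define the stochastic matrix
$$Y^h_{ij}=Y_{ij}\Big(1+h_{ij}-\sum_lY_{il}h_{il}\Big).$$
For an integer $k$, put
$$w_i=(1-\theta_i/\pi_i^*)^4(1-\theta_i)^k,\qquad \tilde P_{ij}=(1-w_i)\hat P_{ij}+w_i/n .$$
For large $k$ we have $0\le w_i\le1$ on $\Theta$. Since $\theta_i$ divides $1-w_i$, the matrix $\tilde P$ is a polynomial in $\theta$.

**Lemma A.0.3** (Nearly efficient rules)**.** *Assume (A1) and (A2), and let $\varepsilon>0$. There is a map $h(\theta)=(\prod_{ij}\theta_{ij})\,Q(\theta)z$, with $Q(\theta)$ a linear map depending polynomially on $\theta$, whose entries lie in $[-\frac14,\frac14]$ on $\Theta$ and for which the following hold.*

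*(a) The rule $G^\circ=\hat P^h$ has $R_T(G^\circ)\le(\frac d2+\varepsilon)\log T$ for large $T$.*

*(b) Under (A3), for a large fixed $k$, the polynomial rule $G=\tilde P^h$ obeys the same bound. Moreover $G_{ij}\ge\hat P_{ij}/(2n)$ and $\sum_{t\le T}\mathbb E\chi^2(P_{X_t}\|G_{X_t})\le C\log T$.*

*Proof.* **Step 1 (choice of $h$).** For $v$ with sum zero, let $\mathcal N_Pv$ be the matrix $A$ of least norm $|A|_P$ with $A\mathbf 1=0$ and $\pi^*A=v(I-P)$. It is linear in $v$ and continuous in $P$ on the relative interior of $\mathcal C$. In Lemma A.0.1(c), $\mathcal N_P\zeta$ is the component of $\xi$ orthogonal to $\mathcal V$.

Take a continuous cutoff $\phi:\mathcal C\to[0,1]$ with compact support in the relative interior. At the points $\theta=\operatorname{diag}(\pi^*)P$, define $Q_0$ by
$$\Big(\prod_{ij}\theta_{ij}\Big)(Q_0(\theta)v)_{ij}=-\phi(P)\,(\mathcal N_Pv)_{ij}/P_{ij}.$$
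Extend $Q_0$ continuously to $\Theta$. Multiply it by a cutoff in $|z|$, equal to one at $z=0$, so that the entries of $Q_0(\theta)z$ have modulus at most $\frac18$. Let $Q$ be a polynomial within a small $\delta$ of $Q_0$, uniformly on $\Theta$.

**Step 2 (fixed $P$).** Since $w_i=O(|z|^4)$, both $\sqrt t(G^\circ-P)$ and $\sqrt t(G-P)$ converge in law to $\xi-\phi(P)\mathcal N_P\zeta+\xi'$, where $|\xi'|_P\le C\delta P_{\min}|\zeta|$. Here $P_{\min}\le\Phi$ is the least entry of $P$, and $C$ does not depend on $\phi$ or $\delta$. Lemma A.0.1(a) gives $\mathbb E_P|\zeta|^2\le C/P_{\min}$.

For fixed $P$, the KL loss of either rule is at most quadratic in $\theta-\operatorname{diag}(\pi^*)P$ near zero, and it never exceeds $\log(2ns)$. The moment bounds of Lemma A.0.1(a) therefore make $t$ times this loss uniformly integrable. Its expectation converges to a number $\mu(P)$, independent of $k$, with
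$$\sqrt{2\mu(P)}\le\sqrt{d+(1-\phi(P))^2(n-1)}+C\delta .$$
Fix $\phi$ and $\delta$ so that $\mathbb E\mu(P)\le d/2+\varepsilon/2$.

**Step 3 (domination).** We have $Y^h\ge Y/2$ entrywise, and $\chi^2$ is convex in its second argument. Hence $G_{ij}\ge\hat P_{ij}/(2n)$ and
$$\chi^2(P_i\|G_i)\le4\chi^2(P_i\|\hat P_i)+4|h|^2+4nw_i. \tag{1}$$
The same holds for $G^\circ$ without the last term. By Lemma A.0.1(a),
$$\mathbb E_P|h|^2\le C(P_{\min}+1/t)^2\min\{1,1/(P_{\min}t)\}\le C/t .$$
So the first two terms of (1) have cumulative expectation at most $C\log T$, uniformly in $P$. The reverse Fatou lemma proves (a). It also gives
$$\limsup_T\frac{R_T(G)}{\log T}\le\frac d2+\frac\varepsilon2+\limsup_T\frac{4n}{\log T}\sum_{t\le T}\mathbb E\,w_{X_t}.$$

**Step 4 (the last term).** Under (A3) each entry of $P$ has a bounded density, so $\mathbb P(\Phi\le x)\le Cx$. Therefore
$$\mathbb E|z|^4\le C\,\mathbb E\min\{1,(\Phi t)^{-2}\}\le C/t. \tag{2}$$
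Let $\delta'=k^{-1/2}\le\min_i\pi_i^*/4$. When $\theta_{X_t}\ge\delta'$, we have $w_{X_t}\le Ce^{-\sqrt k}|z|^4$.

For the remaining times, consider a block $s_0\le s<2s_0$ with $s_0=2^jn^2$. The positive integer $s\theta_i$ increases after each visit to $i$, so the block contains at most $2\delta's_0$ visits to $i$ with $\theta_i<\delta'$. If it contains one, then $\theta_i\le\pi_i^*/2$ at the start of the block. By (2), this has probability at most $C/s_0$. Altogether,
$$\sum_{t\le T}\mathbb E\,w_{X_t}\le C\big(e^{-\sqrt k}+k^{-1/2}\big)\log T,$$
with $C$ independent of $k$. Taking $k$ large proves (b). □

An exponential sum with $m$ terms is a function $\sum_{j\le m}c_je^{-\lambda_js}$ with real $c_j$ and $\lambda_j$.

**Lemma A.0.4** (Division)**.**

*(a) For $A\ge2$ there is an exponential sum $S$ with at most $A^2/(4\pi^2)+A+1$ terms such that $|1-sS(s)|\le CA^{3/2}s^{-1/2}$ for $0<s\le e^A$.*

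*(b) Fix an integer $\ell\ge1$ and $\eta\in(0,1)$. For large $T$ there is an exponential sum $S'$ with at most $3\eta\log^2T+1$ terms such that $|1-s^\ell S'(s)|\le CT^{-\eta}$ for $1\le s\le2T$.*

*Proof.* (a) We use a quadratic phase, as in Darrow (2026, Lemma 3.3). Let $x_k=2\pi\sqrt k$, $\psi(x)=se^{-x}\exp(-se^{-x})$ and $q(x)=\exp(\mathrm ix^2/(2\pi))$. Define $S_\infty$ by
$$sS_\infty(s)=\sum_{k\ge1}\frac{2\pi^2}{x_k}\psi(x_k).$$
Put $\vartheta=\pi/2-1/A$. Let $\mathcal P$ be the path going vertically from $x_{1/2}$ to $x_{1/2}+\mathrm i\vartheta$ and then horizontally to infinity.

In the right half-plane, the poles of $(1+q)/(2(1-q))$ are the points $x_k$, with residues $\mathrm i\pi/x_k$. On each segment $x_{k+1/2}+\mathrm i[-\vartheta,\vartheta]$ we have $\operatorname{Re}q\le0$. The residue theorem and conjugate symmetry give
$$sS_\infty(s)=\int_{x_{1/2}}^\infty\psi\,dx+2\operatorname{Re}\int_{\mathcal P}\frac{\psi\,q}{1-q}\,dx .$$
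The first integral equals $1-\exp(-se^{-x_{1/2}})=1+O(s^{-1/2})$.

On $\mathcal P$, with $r=\operatorname{Re}x$, we have $|\psi|\le se^{-r}\exp(-se^{-r}/(2A))$. On the vertical part $|q/(1-q)|\le1$, so this part contributes $O(A^{3/2}s^{-1/2})$. On the horizontal part $|q/(1-q)|\le Ce^{-r\vartheta/\pi}$. That part contributes at most $C(2A)^{1+\vartheta/\pi}s^{-\vartheta/\pi}$, which is $O(A^{3/2}s^{-1/2})$ for $s\le e^A$.

Keep the at most $A^2/(4\pi^2)$ terms with $x_k\le A$. The others have rates $\lambda\in[0,e^{-A}]$. In them, replace $\lambda\mapsto e^{-\lambda s}$ by its polynomial interpolant at $p=\lceil A\rceil$ fixed points of this interval. They then merge into $p$ terms, and each changes by a relative amount at most $e/p!$. Since $1/p!\le Ce^{-A/2}$, the bound is preserved.

(b) This is the trapezoidal rule of Beylkin & Monzón (2010). With $\delta=1/(\eta\log T)$, Poisson summation gives
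$$\frac{\delta}{\Gamma(\ell)}\sum_{k\in\mathbb Z}(se^{k\delta})^\ell e^{-se^{k\delta}}=\sum_{j\in\mathbb Z}\frac{\Gamma(\ell+2\pi\mathrm ij/\delta)}{\Gamma(\ell)}s^{-2\pi\mathrm ij/\delta}=1+O(e^{-1/\delta}).$$
The terms with $k\delta\notin[-2\log T,\log T]$ contribute $O(1/T)$ and are discarded. □

### A.1 Proof of Theorem 1

Put $B=1+R_T(f)$, and suppose that the inequality fails for some large $T$. Define
$$m=\Big\lfloor\frac L{d+1}\Big\rfloor+1,\qquad x_k=2\pi\sqrt k,\qquad s_k=B(\log T)^{16}e^{x_k},\qquad y_k=s_k^{-1/\log T}\qquad(1\le k\le m).$$
Then $(\log T)^{16}\le s_k\le e^{2\pi}T/\log T$. Hence $m\le\log^2T$ and $y_k\in[1/e,1]$.

**Step 1 (probability of a count matrix).** Call a matrix balanced if each row sum equals the corresponding column sum. By (A2), there is a closed ball of some radius $3\rho$ in the relative interior of $\mathcal C$ on which the prior density is bounded below. Let $P$ lie in this ball. Let $M$ be a balanced integer matrix with large total $t-1$ and $|M-t\operatorname{diag}(\pi^*)P|\le C\sqrt t$. We claim that for every $i$,
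$$\mathbb P_P(N_t=M,\ X_t=i)\ge c\,t^{-n(n-1)/2}. \tag{3}$$

We use the last-exit argument behind the formula of Whittle (1955). Write $M_j$ for the sum of row $j$. Require that $X_1=i$, that the first $M_j$ entries of each list $j$ have the composition given by row $j$ of $M$, and that for $j\ne i$ the last of these entries is $i$. By Stirling's formula, this event has the probability claimed in (3).

On this event, run the chain until it reaches a state $j$ whose $M_j$ entries are used up. By balance, $j=i$, and all the specified entries equal to $i$ have been used. These include the last specified entry of every other list. So every specified entry has been used, which proves (3).

**Step 2 (a table of typical counts).** Let $U_0,\dots,U_d\in\mathcal V$ be unit vectors with pairwise inner products $-1/d$. Draw independently and uniformly a kernel $P^\circ$ from the concentric ball of radius $\rho$, a number $\nu$ from $[1,2]$, and a vector $v$ from the unit ball of $\{v\in\mathbb R^n:\sum_iv_i=0\}$. For $\alpha=(k,j)$, let $M_\alpha$ be a balanced integer matrix nearest to
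$$\nu s_k\operatorname{diag}(\pi^*)(P^\circ+\rho y_kU_j)+\sqrt{s_k}\operatorname{diag}(v).$$
The rounding error is $O(1)$. For a pair $\alpha=(k,j)$, $\alpha'=(k',j')$, possibly equal, put
$$M=M_\alpha+M_{\alpha'},\qquad\sigma=s_k+s_{k'},\qquad\bar P=P^\circ+\rho\,\frac{s_ky_kU_j+s_{k'}y_{k'}U_{j'}}{\sigma}.$$
For large $T$, the matrix $M$ has positive entries and total $\nu\sigma+O(1)<T$.

Before rounding, $M$ equals $\nu\sigma\operatorname{diag}(\pi^*)\bar P+(\sqrt{s_k}+\sqrt{s_{k'}})\operatorname{diag}(v)$. The two summands lie in complementary subspaces of the balanced matrices, of dimensions $d+1$ and $n-1$. They are independent, with densities at most $C\sigma^{-(d+1)}$ and $C\sigma^{-(n-1)/2}$. So $M$ takes each value with probability at most
$$C\sigma^{-d-1-(n-1)/2}. \tag{4}$$

Let $f(M)$ be $F(M)$ with every row clipped. Let $r(M)$ be the contribution to $R_T(f)$ of the histories with count matrix $M$, so that $\sum_Mr(M)\le R_T(f)$. Apply (3) and Pinsker's inequality to all $P$ within $\sigma^{-1/2}$ of $\bar P$. These kernels have prior mass at least $c\sigma^{-d/2}$. Since $n(n-1)=d+n-1$, we get
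$$r(M)\ge c\,\sigma^{-d-(n-1)/2}\big(|f(M)-\bar P|-\sigma^{-1/2}\big)_+^2 .$$
With (4), this gives $\sigma\,\mathbb E|f(M)-\bar P|^2\le CB$, where the expectation is over $(P^\circ,\nu,v)$. Summing over pairs, we can fix an outcome for which every pair satisfies
$$|f(M)-\bar P|\le Cm\sqrt{B/\sigma}\le Cm(\log T)^{-8}e^{-(x_k+x_{k'})/4}. \tag{5}$$
The right side tends to zero, so all entries of $f(M)$ exceed $\gamma$. The projection sends exterior points to the relative boundary. Hence no clipping has occurred, and $f(M)=F(M)$.

**Step 3 (a positive definite matrix).** Let $K_{kk'}=(s_ky_k+s_{k'}y_{k'})/(s_k+s_{k'})$. We claim that
$$K\succeq\frac c{m\log T}\operatorname{diag}(e^{-x_k/2}). \tag{6}$$
With $a=\frac12(1-1/\log T)$,
$$K_{kk'}=\sqrt{y_ky_{k'}}\ \frac{\cosh(a(x_k-x_{k'}))}{\cosh((x_k-x_{k'})/2)}.$$
The Fourier transform of $\cosh(ax)/\cosh(x/2)$ is
$$\frac{2\pi\cos(\pi a)\cosh(\pi\omega)}{\cosh^2(\pi\omega)-\sin^2(\pi a)}\ \ge\ \frac1{\log T}\cdot\frac{2\pi}{\cosh(\pi\omega)},$$
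and the last fraction is the transform of $\operatorname{sech}(x/2)$. It therefore suffices to show that $W_{kk'}=\operatorname{sech}((x_k-x_{k'})/2)$ satisfies $W\succeq(c/m)\operatorname{diag}(e^{-x_k/2})$.

Cauchy's determinant formula gives $(W^{-1})_{kk}=\prod_{l\ne k}\coth^2((x_k-x_l)/2)$. The function $\varphi(x)=\log\coth(|x|/2)$ decreases in $|x|$ and has integral $\pi^2/2$. Comparing the sum with an integral in $l=x^2/(4\pi^2)$,
$$\sum_{l\ne k}\varphi(x_l-x_k)\le\int_0^\infty\varphi(x-x_k)\frac{x\,dx}{2\pi^2}\le\frac{x_k}4+C .$$
So every $u\in\mathbb R^m$ satisfies $u_k^2\le(W^{-1})_{kk}\,u^\top Wu\le Ce^{x_k/2}u^\top Wu$. Divide by $e^{x_k/2}$ and sum over $k$ to obtain (6).

**Step 4 (rank).** Define a square matrix of order $(d+1)m>L$ by
$$Z_{\alpha\alpha'}=D(M_\alpha+M_{\alpha'})\,\big\langle U_{j'},F(M_\alpha+M_{\alpha'})-P^\circ\big\rangle=\sum_{g=1}^Le^{b_g+\langle a_g,M_\alpha\rangle}\cdot e^{\langle a_g,M_{\alpha'}\rangle}\langle U_{j'},V_g-P^\circ\rangle .$$
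Its rank is at most $L$. Because the $U_j$ are unit vectors,
$$\langle U_j+U_{j'},\bar P-P^\circ\rangle=\rho K_{kk'}\Sigma_{jj'},\qquad\text{where }\Sigma_{jj'}=1+\langle U_j,U_{j'}\rangle .$$
Here $\Sigma=(1+\frac1d)I+(1-\frac1d)\mathbf 1\mathbf 1^\top\succeq I$. With $\circ$ the entrywise product,
$$Z+Z^\top=\big(D(M_\alpha+M_{\alpha'})\big)_{\alpha\alpha'}\circ(\rho K\otimes\Sigma+E),$$
where (5) gives $E\succeq-Cm^2(\log T)^{-8}\operatorname{diag}(e^{-x_k/2})\otimes I$.

Since $m^3\le(\log T)^6$, inequality (6) makes the second factor positive definite for large $T$. The first factor is a sum of rank-one positive semidefinite matrices and has a positive diagonal. By the Schur product theorem, $Z+Z^\top$ is positive definite. So $Z$ is nonsingular, contradicting its rank. □

### A.2 Proof of Theorem 2

The lower bounds follow from Theorem 1 and Lemma A.0.2. For the upper bounds, fix $\varepsilon>0$ and $0<u<\sqrt\kappa$, and put $B=T^{1-u}$. Let $G$ be the polynomial rule of Lemma A.0.3(b).

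**Step 1 (linear part and remainder).** Let $\Pi=\mathbf 1\pi^*$. Choose a linear map $\Lambda:\mathbb R^{n\times n}\to\mathcal V$ with $\Lambda(\operatorname{diag}(\pi^*)P)=P-\Pi$ for all $P\in\mathcal C$. For $n=2$, choose it so that on $\Theta$ the off-diagonal entry of $\Pi+\Lambda(\theta)$ in row $i$ is $(\theta_{01}+\theta_{10})/(2\pi_i^*)$. Put $H=G-\Pi-\Lambda$. This polynomial has zero row sums on $\Theta$ and vanishes on $\operatorname{diag}(\pi^*)\mathcal C$.

Let $\Psi=\Phi^{-1/2}$ for $n\ge3$ and $\Psi=1$ for $n=2$. We claim that there are random variables $Y_t\ge0$ with
$$|H(\theta)|\le Y_t+C|z|^4,\qquad\|Y_t\|_q\le C_q\Psi t^{-1/2}. \tag{7}$$
The polynomial $H$ vanishes on the affine space where the row and column sums equal $\pi^*$. So $|H(\theta)|\le C(|z|+1/t)$, and Lemma A.0.1(a) gives (7) for $n\ge3$.

For $n=2$, the point $\theta$ is within $C/t$ of the plane $\theta_{01}=\theta_{10}$ in $\Theta$, which has coordinates $(\theta_{01},z_0)$. At $\theta_{01}=0$ we have $h=0$ and $\hat P=\Pi+\Lambda=I$, so $H(0,z_0)=O(z_0^4)$. The polynomial $H(\theta_{01},z_0)-H(0,z_0)$ vanishes on both axes. Therefore $|H(\theta)|\le C(\theta_{01}|z|+1/t+|z|^4)$. Since $\Phi\ge cP_{01}$, Lemma A.0.1(a) again gives (7).

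**Step 2 (the readout).** Write $H(\theta)=\tilde H(\tilde N)/s^\ell$, where $\tilde H$ is homogeneous of some degree $\ell\ge1$. Take $S$ from Lemma A.0.4(a) with $A=\log(2T/B)$, and take $S'$ from part (b). Set
$$F(N)=\Pi+\Lambda(\tilde N)\,B^{-1}S(s/B)+\tilde H(\tilde N)\,S'(s).$$
We show that $F$ is a pointwise limit of narrow readouts. Note that $\tilde N$ and $s$ are affine in $N$.

Expand $\Lambda$ in a basis of $\mathcal V$, with coordinates $\Lambda_1,\dots,\Lambda_d$. Replace each $\Lambda_j(\tilde N)$ by $(e^{\delta\Lambda_j(\tilde N)}-1)/\delta$. Each term of $S$ then produces $d+1$ exponentials. In $\tilde H$, replace each $\tilde N_{ij}$ by $(e^{\delta\tilde N_{ij}}-1)/\delta$. Each term of $S'$ then produces at most $(\ell+1)^{n^2}$ exponentials. As $\delta\to0$, this exhibits $F$ as a limit of functions
$$\Pi+\sum_ge^{\langle a_g,N\rangle}W_g,\qquad W_g\mathbf 1=0 .$$
Each such function is in turn a limit of readouts. Use one node with logit $0$ and value $\Pi$, give node $g$ the logit $\log\delta'+\langle a_g,N\rangle$ and the value $\Pi+W_g/\delta'$, and let $\delta'\to0$. The width is at most
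$$\Big(\frac{(d+1)u^2}{4\pi^2}+3\eta(\ell+1)^{n^2}+o(1)\Big)\log^2T .$$
Fix $\eta$ so small that this is below $L$ for large $T$.

Let $f$ be the predictor obtained from $F$ by clipping with $\gamma=T^{-2}$. The risk is then continuous in the finitely many outputs, so $R_T^*(L)\le R_T(f)$.

**Step 3 (Hellinger error).** Write $g=G(\theta)_{X_t}$. For large $T$ its entries exceed $\gamma$. Projection is nonexpansive, so Lemma A.0.4 and (7) give $|f_t-g|\le e_t+e_t'$, where
$$e_t'=CT^{-\eta}|z|^4,\qquad\|e_t\|_q\le C_q\Psi\sqrt{\omega/t},\qquad\omega=B\log^3T+T^{-2\eta}.$$
Let $\Delta_t=\sum_j(\sqrt{f_{t,j}}-\sqrt{g_j})^2$ and fix $a\in(0,\frac12)$. The inequality $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,|x-y|^2/y\}$ gives
$$\Delta_t\le2ne_t'+4\sum_je_t^{2-a}g_j^{-(1-a)}.$$
By (2), $\sum_{t\le T}\mathbb Ee_t'\le CT^{-\eta}\log T$. On a block $t_0\le t<2t_0$, Hölder's inequality, the bound $G_{ij}\ge\hat P_{ij}/(2n)$ and Lemma A.0.1(b) give
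$$\sum_t\mathbb E_P\Big[e_t^{2-a}\Big(\frac{\mathbf 1\{X_t=i\}}{g_j}\Big)^{1-a}\Big]\le\Big(\sum_t\mathbb E_Pe_t^{(2-a)/a}\Big)^a\Big(\frac{Ct_0}{P_{ij}}\Big)^{1-a}\le C_aT^{a/2}\omega^{1-a/2}\frac{\Psi^{2-a}}{P_{ij}^{1-a}} .$$

The last fraction has finite prior mean. For $n=2$ this is immediate from (A3). For $n\ge3$, the space $\mathcal V$ is the tensor product of $(\pi^*)^\perp$ and $\mathbf 1^\perp$, and on neither factor are two coordinates proportional. Any two distinct entries are therefore linearly independent on $\mathcal V$, and by (A3) the corresponding entries of $P$ have a bounded joint density. Each set $S$ in the definition of $\Phi$ has an outgoing edge $e(S)\ne(i,j)$. The bound $\Psi^{2-a}\le\sum_SP_{e(S)}^{-(1-a/2)}$ now gives integrability.

Sum over the dyadic blocks. Since $a$ is arbitrary and $\omega\ge T^{-2}$,
$$\Delta:=\sum_{t\le T}\mathbb E\Delta_t\le T^{o(1)}(B+T^{-\eta}). \tag{8}$$

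**Step 4 (log loss).** For $x,y\in[T^{-2},1]$,
$$\sqrt y\,\Big|\log\frac yx\Big|\le C\log T\,|\sqrt x-\sqrt y|,\qquad y\log\frac yx-y+x\le C\log T\,(\sqrt x-\sqrt y)^2 .$$
Both follow by treating $x/y\in[\frac14,4]$ and its complement separately. With $p=P_{X_t}$, they imply
$$D_{\rm KL}(p\|f_t)-D_{\rm KL}(p\|g)=D_{\rm KL}(g\|f_t)+\sum_j(p_j-g_j)\log\frac{g_j}{f_{t,j}}\le C\log T\Big(\Delta_t+\sqrt{\chi^2(p\|g)\,\Delta_t}\Big).$$
By Cauchy–Schwarz and Lemma A.0.3(b),
$$R_T(f)\le\big(\tfrac d2+\varepsilon\big)\log T+C\log T\big(\Delta+\sqrt{\Delta\log T}\big).$$

If $\kappa<1$, then (8) gives $R_T(f)\le T^{1-u+o(1)}$, and we let $u\uparrow\sqrt\kappa$. If $\kappa>1$, take $u>1$. The second term then tends to zero, and we let $\varepsilon\to0$. □

### A.3 Proof of Corollary 1

Lemmas A.0.2 and A.0.3(a) give
$$R_T(f^*)=\big(\tfrac d2+o(1)\big)\log T,\qquad R_T(f_\beta)-R_T(f^*)\ge\big(\tfrac{n-1}2-o(1)\big)\log T. \tag{9}$$
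At width $\kappa L_*(T)$ with $\kappa>1$, Theorem 2(ii) therefore gives readouts whose closed fraction tends to one. With $\kappa<1$, every readout of at most that width has risk at least $T^{1-\sqrt\kappa-o(1)}$. Since $R_T(f_\beta)\le C\log T$, its closed fraction is negative for large $T$. □

### A.4 Proof of Theorem 3

By (9), it suffices to approximate the rule $G^\circ$ of Lemma A.0.3(a) within $T^{-3}$ on all histories of length at most $T$. Indeed, its entries are at least $1/(4T)$, so such an error changes $R_T$ by $o(1)$.

**Step 1 (simulation by races).** This step follows the Bernoulli factory idea (Keane & O'Brien, 1994). Let $\hat h$ be the U-statistic that estimates the polynomial $h(\theta)$ without bias from $m$ independent draws of a cell $(i,j)$ with law $\theta$. It differs from the value of $h$ at the empirical distribution by $O(1/m)$, uniformly. Fix $m$ so that its entries lie in $[-\frac12,\frac12]$.

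Take $m+2$ arrays $E^{(r)}$ of independent exponential variables, where $E^{(r)}_{ij}$ has rate $\tilde N_{ij}$. The position of the minimum of an array has law $\theta$, so the first $m$ arrays determine $\hat h$. For each row $i$, let $j$ and $j'$ be the positions of the minima in row $i$ of the last two arrays. They are independent with law $\hat P_i$.

Define row $i$ of a stochastic matrix $V(E)$ by putting mass $(1+\hat h_{ij}-\hat h_{ij'})/2$ on $j$ and the rest on $j'$. Then
$$\mathbb E\,V(E)_{ij}=\sum_l\hat P_{ij}\hat P_{il}(1+h_{ij}-h_{il})=G^\circ_{ij}.$$
With $\lambda=\sum_rE^{(r)}$ and integrals over the positive orthant, this reads
$$G^\circ=\frac{\int V(E)\,e^{-\langle\lambda,\tilde N\rangle}\,dE}{\int e^{-\langle\lambda,\tilde N\rangle}\,dE}. \tag{10}$$
Since $1\le\tilde N_{ij}\le T$, the denominator is at least $T^{-n^2(m+2)}$.

**Step 2 (compression).** Let $A=n^2(m+2)+4$. Restricting both integrals to $\lambda\in[0,A\log T]^{n^2}$ changes them by at most $T^{-A+o(1)}$. The restricted domain has volume $T^{o(1)}$.

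Cover $[0,A\log T]$ by $[0,1/T]$ and $O(\log T)$ intervals of the form $[b,2b]$. For $1\le y\le T$, the function $x\mapsto e^{-xy}$ is within $T^{-A}$ of a polynomial of degree $O(\log T)$ on each interval. On the first, expand at $0$. On the others, expand at the midpoint and use $|e^{-xy}|\le1$ for $\operatorname{Re}x\ge0$. Taking tensor products, every $e^{-\langle\lambda,\tilde N\rangle}$ is uniformly within $CT^{-A}$ of one space $\mathcal S$ of piecewise polynomials in $\lambda$. This space contains the constants and has dimension $O((\log T)^{2n^2})$.

As in Tchakaloff (1957), Carathéodory's theorem gives a positive measure with at most $n^2\dim\mathcal S+1$ atoms that preserves the restricted integrals of $\varphi(\lambda)V(E)_{ij}$ for all $\varphi\in\mathcal S$ and all $i,j$. Summing over $j$ shows that it also preserves the integral of each $\varphi$, and hence the total mass. Using this measure changes both integrals in (10) by at most $T^{-A+o(1)}$, and their ratio by at most $T^{-3}$.

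The new ratio is a stochastic readout. An atom $E_g$ of mass $\omega_g$ gives $a_g=-\lambda(E_g)$, $b_g=\log\omega_g+\langle a_g,J\rangle$ and $V_g=V(E_g)$. □

### A.5 Proof of Proposition 1

The predictions of a Bayesian readout multiply to the mixture of the chains $V_g$ with weights $\omega=\operatorname{softmax}(b)$. For fixed $P$, the cumulative risk is the divergence of the true path law from this mixture. It is nonnegative, and by Jensen's inequality it is at least
$$-2\log\sum_g\sqrt{\omega_g}\;\pi^*(A_g)^T\mathbf 1,\qquad(A_g)_{ij}=\sqrt{P_{ij}(V_g)_{ij}},$$
where $(A_g)^T$ is the $T$-th power.

Let $P$ lie in the ball of Appendix A.1, at distance at least $\delta$ from every $V_g$. The row sums $r_j$ of $A_g$ are at most one, and one of them is at most $1-c\delta^2$. The entries of $P$ are bounded below, so Cauchy–Schwarz gives
$$(A_g^2\mathbf 1)_i\le\Big(\sum_jP_{ij}r_j^2\Big)^{1/2}\le1-c\delta^2\qquad\text{for all }i.$$
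Since $\sum_g\sqrt{\omega_g}\le\sqrt L$, the risk at $P$ is at least $c\delta^2T-\log L$.

For $\delta=cL^{-1/d}$ with $c$ small, such kernels fill at least half of the ball. This proves the first claim. If $L\le T^{d/2}$ and $R_T(f)\le R_T(f_\beta)\le C\log T$, it follows that $TL^{-2/d}\le C\log T$, which proves the second. □
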